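\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Variance Reduction without Full Gradients Is Gradient Descent\\ with Relative Error: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffled versions of \textsc{SVRG} and \textsc{SARAH} can replace the full gradient by the average of the stochastic gradients from the preceding epoch. Medyakov, Molodtsov, Chezhegov, Rebrikov and Beznosikov proved that the resulting methods need $\mathcal O(nL/\varepsilon^2)$ oracle calls on non-convex problems and $\mathcal O(n\frac L\mu\log\frac1\varepsilon)$ on strongly convex ones. We give one short proof of these bounds for both methods. An induction that uses only smoothness and the triangle inequality shows that every search direction approximates the gradient at the start of its epoch with relative error at most $7/12$. The textbook analysis of gradient descent then applies, with no Lyapunov function and no sums of squared displacements. The proof keeps the original constants, allows larger stepsizes, and shows that the objective never increases from one epoch to the next.
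\end{abstract}

\section{INTRODUCTION}

Training a model on $n$ data points leads to the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\Bigl[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Bigr],
\end{equation}
in which $f_i$ is the loss on the $i$-th point. One oracle call returns one component gradient $\nabla f_i(x)$. Since a full gradient costs $n$ calls, stochastic methods step along cheaper estimates of it.

\paragraph{Variance reduction technique.}
A single component gradient need not vanish at a minimizer of $f$, and this prevents \textsc{SGD} with a constant stepsize from converging. \textsc{SVRG} \citep{johnson} and \textsc{SARAH} \citep{sarah} instead compute $\nabla f$ at the start of each epoch and correct it by differences of component gradients. The price is a periodic pass over the data during which the iterate does not move.

\paragraph{Shuffling heuristic.}
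When the indices of an epoch form a permutation, the gradients computed in that epoch include each component once. Their average can stand in for the full gradient in the next epoch, using $\mathcal O(d)$ memory. The main result of \citet[Theorems~1--4]{medyakov} is that the versions of \textsc{SVRG} and \textsc{SARAH} built this way have the oracle complexity of gradient descent, for any sequence of permutations.

The difficulty is that the average is one epoch old. Its error depends on how far the method moved in the past, whereas the available decrease of $f$ depends on the present gradient. The known proof carries the past along in a Lyapunov function. We observe that the two quantities can be compared directly: an epoch is too short to shrink the gradient by much, so an error that is small relative to the old gradient is also small relative to the new one.

\section{BRIEF LITERATURE REVIEW}

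\paragraph{No full gradient methods.}
Averaging over the preceding epoch appears in \textsc{AVRG} \citep{ying}, a method of \textsc{SVRG} type, and in \textsc{Shuffled-SARAH} \citep{beznosikov}. Under strong convexity, these works obtain the complexities $\mathcal O(n\frac{L^2}{\mu^2}\log\frac1\varepsilon)$ and $\mathcal O((n\frac L\mu+n^2\frac\delta\mu)\log\frac1\varepsilon)$, respectively, where $\delta$ measures the spread of the component Hessians.

The closest work is \citet{medyakov}, which contains the only proof of its four theorems that we know. It treats the two methods separately, with three lemmas for each. In each case the main lemma estimates three sums of squared displacements. For \textsc{SARAH}, the argument also needs a weighted summation identity and an unrolled recursion based on Young's inequality. The resulting error bound involves two consecutive gradient averages, which are then absorbed into a Lyapunov function of the type used by \citet{beznosikov}. Table~\ref{tab} compares these analyses with ours.

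\begin{table}[t]
\centering\small
\caption{Comparison of the Convergence Proofs.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Analysis} & \textbf{Methods} & \textbf{Largest stepsize} & \textbf{Decreasing quantity}\\ \hline
\citet{beznosikov} & SARAH & $\min\{\frac1{8Ln},\frac1{8\delta n^2}\}$ & $f(\omega_s)+\frac{\gamma m}{16}\|v_{s-1}\|^2$\\ \hline
\citet{medyakov} & both, separately & $\frac1{20Lm}$ & $f(\omega_s)+\frac{\gamma m}{10}\|v_{s-1}\|^2$\\ \hline
Theorems~\ref{thm:nc} and~\ref{thm:sc} & both, together & $\frac1{7Lm}$ & $f(\omega_s)$\\ \hline
\end{tabular}

\smallskip
{\footnotesize\emph{Notation:} $\gamma$ = stepsize, $m$ = steps per epoch, $\omega_s$ = first point of epoch $s$, $v_s$ = gradient average used in epoch $s$.}
\end{table}

\paragraph{Shuffling methods.}
Viewing a whole epoch as one perturbed gradient step is standard; see \citet{mishchenko}. When an exact gradient is computed in every epoch, no error is inherited from the past. \citet{malinovsky} study \textsc{SVRG} in that setting, and \citet{adjusted} prove a per-epoch decrease of $f$ for a reweighted \textsc{SARAH}. These results do not cover the methods considered here.

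\paragraph{Delayed and inexact gradients.}
Bounding the error of a stale gradient by the length of the recent path is a known device, used for example by \citet{gurbuzbalaban}. Our Lemma~\ref{lem:error} is an instance of it. \citet{zhu} combine it with a Lyapunov function over a window of past directions to get a short analysis of \textsc{SAG}, \textsc{SAGA} and \textsc{IAG}. Gradient descent with relative error is classical \citep{polyak}, and \citet{dutta} take a relative bound on staleness as a hypothesis for asynchronous \textsc{SGD}. What we add is Lemma~\ref{lem:path}, which shows that the present methods maintain such a bound by themselves.

\section{CONTRIBUTIONS}

\noindent$\bullet$ \textbf{One proof for four theorems.} We reprove Theorems~1--4 of \citet{medyakov} for the same algorithms and initialization, and for arbitrary permutations. The sums of squared displacements and the Lyapunov function are replaced by a single scalar induction. The lower bounds in that paper are a separate topic, which we do not revisit.

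\smallskip
\noindent$\bullet$ \textbf{Convergence results.} The same proof raises the admissible stepsize from $\frac1{20Lm}$ to $\frac1{7Lm}$ and shows that $f$ is monotone across epochs. It also shows that the factor $1/n$, which \citet{medyakov} insert into the \textsc{SARAH} recursion to improve the rate, can be omitted.

\smallskip
\noindent$\bullet$ \textbf{Other initializations.} A separate short computation, not needed for the results above, allows an arbitrary first epoch. It removes the $n^2$ term from the bound of \citet{beznosikov} for their own algorithm.

\section{ASSUMPTIONS}

All norms are Euclidean, and $f^*=\inf_x f(x)$.

\begin{assumption}\label{as:smooth}
For all $i$ and all $x,y\in\mathbb R^d$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}\label{as:f}
We use one of two conditions on the objective.
\begin{itemize}
\item[(a)] Strong convexity: for some $\mu>0$ and all $x,y\in\mathbb R^d$,
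\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.
\]
\item[(b)] Non-convex case: $f^*>-\infty$.
\end{itemize}
\end{assumption}

Condition (a) implies (b). \citet{medyakov} require every $f_i$ to be $\mu$-strongly convex, which gives (a) by averaging.

\section{ALGORITHMS AND CONVERGENCE ANALYSIS}

\subsection{Full gradient approximation}

In both methods, epoch $s$ starts at a point $\omega_s$ and takes $m$ steps:
\begin{equation}\label{eq:epoch}
x_s^0=\omega_s,\qquad x_s^{t+1}=x_s^t-\gamma v_s^t\quad(0\le t<m),\qquad \omega_{s+1}=x_s^m.
\end{equation}
The data are read at the steps $t\in T$, in an order $(\pi_s^t)_{t\in T}$ that is a permutation of $\{1,\dots,n\}$. For \textsc{SVRG}, $m=n$ and $T=\{0,\dots,n-1\}$. For \textsc{SARAH}, $m=n+1$ and $T=\{1,\dots,n\}$. The substitute for the full gradient is
\begin{equation}\label{eq:avg}
v_0=0,\qquad v_{s+1}=\frac1n\sum_{t\in T}\nabla f_{\pi_s^t}(x_s^t).
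\end{equation}
\citet{medyakov} compute it as a running mean $a_k=\frac{k-1}k a_{k-1}+\frac1k u_k$ of the summands $u_1,\dots,u_n$. This gives the same vector, because $ka_k=(k-1)a_{k-1}+u_k$.

\subsection{SVRG and SARAH without full gradients}

Algorithm~\ref{alg:svrg}, and Algorithm~\ref{alg:sarah} with $\alpha=1/n$, are Algorithms~1 and~2 of \citet{medyakov}. Every statement below applies to both algorithms, to every $\alpha\in[0,1]$, and to every sequence of permutations.

\begin{algorithm}[ht]
\caption{\textsc{No Full Grad SVRG}}\label{alg:svrg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\omega_0\in\mathbb R^d$, $v_0=0$, stepsize $\gamma>0$
\For{$s=0,1,\dots,S$}
\State Choose a permutation $\pi_s^0,\dots,\pi_s^{n-1}$ and set $x_s^0=\omega_s$
\For{$t=0,\dots,n-1$}
\State $v_s^t=v_s+\nabla f_{\pi_s^t}(x_s^t)-\nabla f_{\pi_s^t}(\omega_s)$, \quad $x_s^{t+1}=x_s^t-\gamma v_s^t$
\EndFor
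\State Set $\omega_{s+1}=x_s^n$, and let $v_{s+1}$ be the accumulated average \eqref{eq:avg}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{No Full Grad SARAH}}\label{alg:sarah}
\begin{algorithmic}[1]
\State \textbf{Input:} $\omega_0\in\mathbb R^d$, $v_0=0$, stepsize $\gamma>0$, weight $\alpha\in[0,1]$
\For{$s=0,1,\dots,S$}
\State Choose a permutation $\pi_s^1,\dots,\pi_s^{n}$ and set $x_s^0=\omega_s$, \ $v_s^0=v_s$, \ $x_s^1=x_s^0-\gamma v_s^0$
\For{$t=1,\dots,n$}
\State $v_s^t=v_s^{t-1}+\alpha\bigl(\nabla f_{\pi_s^t}(x_s^t)-\nabla f_{\pi_s^t}(x_s^{t-1})\bigr)$, \quad $x_s^{t+1}=x_s^t-\gamma v_s^t$
\EndFor
\State Set $\omega_{s+1}=x_s^{n+1}$, and let $v_{s+1}$ be the accumulated average \eqref{eq:avg}
\EndFor
\end{algorithmic}
\end{algorithm}

We write
\[
h=\gamma m,\qquad \Delta=f(\omega_0)-f^*,\qquad g_s=\nabla f(\omega_s),\qquad \ell_s=\gamma\sum_{t=0}^{m-1}\|v_s^t\|.
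\]
Thus $\ell_s$ is the \emph{length of the path} traced in epoch $s$, and any two of the points $x_s^0,\dots,x_s^m$ are at most $\ell_s$ apart.

\subsubsection{Non-convex setting}

A direction $v_s^t$ is assembled from gradients taken on the paths of two consecutive epochs, which meet at $\omega_s$. The lengths of these paths bound its error.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:smooth}, for all $s\ge1$ and $0\le t<m$,
\[
\|v_s^t-g_s\|\le L\ell_{s-1}+L\ell_s.
\]
\end{lemma}

The key step compares both lengths with the \emph{current} gradient.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{as:smooth}, if $\gamma\le\frac1{7Lm}$, then for all $s\ge1$,
\[
L\ell_{s-1}\le\tfrac13\|g_s\|\qquad\text{and}\qquad L\ell_s\le\tfrac14\|g_s\|.
\]
\end{lemma}

The two inequalities sustain each other. A short previous path makes $v_s$ accurate, which keeps the current path short. The gradient then loses at most a quarter of its norm, and a quarter of the old norm is at most a third of what remains.

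Together, the lemmas say that each direction has relative error at most $\frac13+\frac14=\frac7{12}$. An epoch is therefore an inexact gradient step with stepsize $h$.

\begin{theorem}\label{thm:nc}
Under Assumptions~\ref{as:smooth} and~\ref{as:f}(b), if $\gamma\le\frac1{7Lm}$, then
\begin{equation}\label{eq:descent}
f(\omega_{s+1})\le f(\omega_s)-\frac{\gamma m}4\|\nabla f(\omega_s)\|^2\qquad\text{for all }s\ge1,
\end{equation}
and for all $S\ge1$,
\begin{equation}\label{eq:nc}
\frac1S\sum_{s=1}^S\|\nabla f(\omega_s)\|^2\le\frac{4\Delta}{\gamma mS}.
\end{equation}
With $\gamma=\frac c{Lm}$ for a constant $c\in(0,\frac17]$, the left side of \eqref{eq:nc} is at most $\varepsilon^2$ after $\mathcal O(nL/\varepsilon^2)$ iterations and oracle calls.
\end{theorem}

The range $c\le\frac1{20}$ gives Theorems~1 and~3 of \citet{medyakov}, with the same constant $4$ as in their proofs. As in that paper, $\mathcal O(\cdot)$ refers to small $\varepsilon$ and treats $\Delta$ as a constant. The complete proofs are in Appendix~\ref{app:main}.

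\subsubsection{Strongly convex setting}

Since \eqref{eq:descent} involves only $f$, the Polyak--\L ojasiewicz inequality turns it directly into a contraction.

\begin{theorem}\label{thm:sc}
Under Assumptions~\ref{as:smooth} and~\ref{as:f}(a), if $\gamma\le\frac1{7Lm}$, then for all $S\ge0$,
\begin{equation}\label{eq:sc}
f(\omega_{S+1})-f^*\le\Bigl(1-\frac{\gamma\mu m}2\Bigr)^S\Delta.
\end{equation}
With $\gamma=\frac c{Lm}$ for a constant $c\in(0,\frac17]$, the left side of \eqref{eq:sc} is at most $\varepsilon$ after $\mathcal O(n\frac L\mu\log\frac1\varepsilon)$ iterations and oracle calls.
\end{theorem}

This contains Theorems~2 and~4 of \citet{medyakov}, with the same contraction factor per epoch.

\subsection{Arbitrary first epoch}

The induction in Lemma~\ref{lem:path} can start because $v_0=0$ keeps both algorithms at rest during epoch $0$. In contrast, \textsc{Shuffled-SARAH} \citep{beznosikov} moves in that epoch, and afterwards coincides with Algorithm~\ref{alg:sarah} with $\alpha=1$. Lemma~\ref{lem:error} also handles such a start, if we give up monotonicity and add a multiple of $\ell_{s-1}^2$ to the objective.

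\begin{theorem}\label{thm:any}
Let Assumptions~\ref{as:smooth} and~\ref{as:f}(b) hold and let $\gamma\le\frac1{3Lm}$. Replace the directions $v_0^t$ of epoch $0$ by arbitrary vectors, keeping \eqref{eq:epoch} and \eqref{eq:avg}, and put $\Delta'=f(\omega_1)-f^*+\frac2{9h}\ell_0^2$. Then, for all $S\ge1$,
\[
\frac1S\sum_{s=1}^S\|\nabla f(\omega_s)\|^2\le\frac{2\Delta'}{hS}.
\]
Under Assumption~\ref{as:f}(a), also $f(\omega_{S+1})-f^*\le(1-\mu h)^S\Delta'$.
\end{theorem}

In particular, \textsc{Shuffled-SARAH} with $\gamma=\frac1{3L(n+1)}$ needs $\mathcal O(n\frac L\mu\log\frac{\Delta'}\varepsilon)$ oracle calls on strongly convex problems, with no assumption on the Hessians. The proof is in Appendix~\ref{app:any}.

\section{CONCLUSION}

For $\gamma\le\frac1{7Lm}$, an epoch of \textsc{No Full Grad SVRG} or \textsc{SARAH} is a gradient step with bounded relative error. This explains why both methods have the rates of gradient descent. The argument uses nothing about the permutations except that each component appears once. It therefore leaves open whether random permutations permit stepsizes much larger than $1/(Ln)$ for these methods.

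\appendix

\section{GENERAL INEQUALITIES}

Under Assumption~\ref{as:smooth}, $\nabla f$ is $L$-Lipschitz. Integrating it along a segment gives
\begin{equation}\label{Lip}\tag{Lip}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\end{equation}
If Assumption~\ref{as:f}(a) holds as well, then $\mu\le L$, and minimizing both sides of that assumption over $y$ gives
\begin{equation}\label{PL}\tag{PL}
\|\nabla f(x)\|^2\ge2\mu\bigl(f(x)-f^*\bigr).
\end{equation}

\section{NO FULL GRAD SVRG AND SARAH}\label{app:main}

In epoch $0$ we have $v_0=0$, and the gradient differences in both algorithms vanish as long as the iterate has not moved. Hence it never moves during that epoch:
\begin{equation}\label{eq:rest}
\ell_0=0,\qquad\omega_1=\omega_0.
\end{equation}

\subsection{Non-convex setting}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:error}}]
The path of epoch $s-1$ ends at $\omega_s$, and $\pi_{s-1}$ is a permutation. So \eqref{eq:avg} gives
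\[
\|v_s-g_s\|=\Bigl\|\frac1n\sum_{k\in T}\bigl(\nabla f_{\pi_{s-1}^k}(x_{s-1}^k)-\nabla f_{\pi_{s-1}^k}(\omega_s)\bigr)\Bigr\|\le L\ell_{s-1}.
\]
Moreover, $\|v_s^t-v_s\|$ is at most $L\|x_s^t-\omega_s\|$ for \textsc{SVRG} and at most $\alpha L\sum_{k=1}^t\|x_s^k-x_s^{k-1}\|$ for \textsc{SARAH}. Neither exceeds $L\ell_s$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:path}}]
We use induction on $s$. The first inequality, $L\ell_{s-1}\le\frac13\|g_s\|$, holds for $s=1$ by \eqref{eq:rest}. Assume it holds for some $s\ge1$. By $7L\le1/h$ and Lemma~\ref{lem:error},
\[
7L\ell_s\le\frac1m\sum_{t=0}^{m-1}\|v_s^t\|\le\|g_s\|+L\ell_{s-1}+L\ell_s\le\tfrac43\|g_s\|+L\ell_s.
\]
Thus $L\ell_s\le\frac29\|g_s\|\le\frac14\|g_s\|$, which is the second inequality for $s$. Since $\|\omega_{s+1}-\omega_s\|\le\ell_s$, it follows that
\[
\|g_{s+1}\|\ge\|g_s\|-L\ell_s\ge3L\ell_s,
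\]
which is the first inequality for $s+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nc}}]
Let $s\ge1$ and $d_s=\frac1m\sum_{t=0}^{m-1}v_s^t$, so that $\omega_{s+1}=\omega_s-hd_s$. Lemmas~\ref{lem:error} and~\ref{lem:path} give $\|d_s-g_s\|\le\frac7{12}\|g_s\|$. By \eqref{Lip}, $Lh\le1$ and $(\frac7{12})^2\le\frac12$,
\[
f(\omega_{s+1})-f(\omega_s)\le-h\langle g_s,d_s\rangle+\frac h2\|d_s\|^2
=\frac h2\bigl(\|d_s-g_s\|^2-\|g_s\|^2\bigr)\le-\frac h4\|g_s\|^2.
\]
This is \eqref{eq:descent}. Summing over $s=1,\dots,S$ and using $\omega_1=\omega_0$ gives \eqref{eq:nc}.

Epochs $0,\dots,S$ take $m(S+1)$ iterations and at most $2n(S+1)$ oracle calls. For $h=c/L$, it suffices to take $S\ge4L\Delta/(c\varepsilon^2)$.
\end{proof}

\subsection{Strongly convex setting}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sc}}]
By \eqref{eq:descent} and \eqref{PL}, for $s\ge1$,
\[
f(\omega_{s+1})-f^*\le\Bigl(1-\frac{\mu h}2\Bigr)\bigl(f(\omega_s)-f^*\bigr).
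\]
Iterating from $\omega_1=\omega_0$ gives \eqref{eq:sc}. For $h=c/L$, it suffices to take $S\ge\frac{2L}{c\mu}\log\frac\Delta\varepsilon$, and the cost is counted as before.
\end{proof}

\section{ARBITRARY FIRST EPOCH}\label{app:any}

This section is not used in the proofs above. It relies on the familiar idea of keeping the negative term of the descent inequality to absorb the error \citep{page,feyz}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:any}}]
Lemma~\ref{lem:error} still holds, since its proof uses only \eqref{eq:epoch} and \eqref{eq:avg} for epoch $0$. For $s\ge1$ it gives $\|v_s^t-g_s\|^2\le2L^2(\ell_{s-1}^2+\ell_s^2)$. The Cauchy--Schwarz inequality gives $\gamma\sum_t\|v_s^t\|^2\ge\ell_s^2/h$. Hence, by \eqref{Lip} and $Lh\le\frac13$,
\begin{align*}
f(\omega_{s+1})-f(\omega_s)
&\le-\gamma\sum_{t=0}^{m-1}\langle g_s,v_s^t\rangle+\frac L2\ell_s^2\\
&=\frac\gamma2\sum_{t=0}^{m-1}\bigl(\|v_s^t-g_s\|^2-\|g_s\|^2-\|v_s^t\|^2\bigr)+\frac L2\ell_s^2\\
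&\le\frac{\ell_{s-1}^2+\ell_s^2}{9h}-\frac h2\|g_s\|^2-\frac{\ell_s^2}{2h}+\frac{\ell_s^2}{6h}
=-\frac h2\|g_s\|^2+\frac{\ell_{s-1}^2-2\ell_s^2}{9h}.
\end{align*}
Put $\Phi_s=f(\omega_s)-f^*+\frac2{9h}\ell_{s-1}^2\ge0$. Then $\Phi_1=\Delta'$ and
\[
\Phi_{s+1}\le\Phi_s-\frac h2\|g_s\|^2-\frac{\ell_{s-1}^2}{9h}.
\]
Summing over $s=1,\dots,S$ proves the first claim. Under Assumption~\ref{as:f}(a), \eqref{PL} and $\mu h\le\frac12$ give $\Phi_{s+1}\le(1-\mu h)\Phi_s$, which proves the second.
\end{proof}

\end{document}
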